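# Gaussian Width Bounds for Recycled Labels in Pool-based Active Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reuse of adaptively collected labels in agnostic pool-based classification. When queries are drawn i.i.d. from a fixed design, the differences in error between all classifiers in a class can be estimated to an accuracy $r$ given by a Gaussian width of the design. In practice the design is built from earlier labels, and those labels are kept. We ask what the Gaussian width of the resulting random design guarantees. We construct an estimator that, for every class and every adaptive query strategy, has error $r^{2/3}$ up to logarithmic factors, where $r$ is evaluated at the design that was actually realized. Neither the cardinality nor the VC dimension of the class enters the bound. A refinement for small pools gives the minimax rate, up to logarithmic factors, in terms of the width, the variance and the pool size. The exponent $2/3$ is necessary even on instances where adaptivity costs nothing for any fixed pair of classifiers. The main tool is a container theorem that provides one chaining scheme for all subsets of the pool at once.

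## 1 Introduction

An active learner must decide which examples to label, and it must decide how much the labels it holds can be trusted. Experimental design answers both questions with one objective. Katz-Samuels, Zhang, Jain and Jamieson (2021) showed that if queries are drawn i.i.d. from a distribution over the pool, then the accuracy of estimation is controlled by a Gaussian width of the class under that distribution. Their algorithm, ACED, samples from a distribution that makes this width small. The width can be far smaller than a union bound over the class, and their guarantee has no term involving the largest importance weight.

Their analysis discards all labels at the end of each round. Their implementation keeps them. It uses *waterfilling*, which places new queries so that old and new queries together approximate the current target design. This suggests that only the cumulative design matters. But the cumulative design now depends on the labels that it is used to evaluate.

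This dependence affects more than the variance of each estimate. It also lets the data choose the metric in which the complexity of the class is measured. The guarantees we know of for learning from adaptively collected data avoid this difficulty by using a complexity fixed in advance, such as a VC-type dimension. Doing so gives up the advantage of the Gaussian width. For example, on a pool of size $n$, the labelings within Hamming distance $\sqrt n$ of a constant have VC dimension of order $\sqrt n$. Their width under $t$ uniform queries is only $O(\sqrt{\log(n)/t})$.

We determine how much of the Gaussian width guarantee survives when the width is computed after the fact.

### 1.1 Preliminaries

Identify the pool with $[n]$, where $n\ge4$. Fix a class of labelings $\mathcal G\subset\{0,1\}^n$ with $|\mathcal G|\ge 2$. A query to example $i$ returns a fresh label in $\{-1,1\}$ with mean $\mu_i=2\eta_i-1$. The vector $\eta\in[0,1]^n$ is arbitrary, and $\eta\in\{0,1\}^n$ models persistent labels. The errors of classifiers on the pool satisfy $\mathrm{err}(h)-\mathrm{err}(h')=\frac1n\langle h'-h,\mu\rangle$. We therefore measure an estimate $\hat\mu$ by

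$$\mathcal E(\hat\mu)=\max_{h,h'\in\mathcal G}\frac1n\,|\langle h-h',\hat\mu-\mu\rangle| .$$

Any maximizer of $\langle h,\hat\mu\rangle$ over $\mathcal G$ has excess error at most $\mathcal E(\hat\mu)$.

A *sampler* runs for steps $s=1,\dots,t$. At step $s$ it chooses a distribution $\lambda_s$ on $[n]$ using the past, draws $I_s\sim\lambda_s$, and observes a label $y_s$. It may stop early, in which case the remaining $\lambda_s$ are zero. Its *realized design* is the random vector $\Lambda=\sum_s\lambda_s$. Let $\zeta\sim N(0,I)$ be independent of the data, and define

$$w(\Lambda)=\frac1n\,\mathbb E_\zeta\max_{h\in\mathcal G}\sum_i\frac{h_i\zeta_i}{\sqrt{\Lambda_i}},\qquad \sigma(\Lambda)^2=\frac1{n^2}\max_{h,h'\in\mathcal G}\sum_{i:\,h_i\ne h_i'}\frac1{\Lambda_i},$$

$$r(\Lambda)=w(\Lambda)+\sigma(\Lambda)\sqrt{\log(e/\delta)} .$$

These sums omit examples on which all of $\mathcal G$ agrees. If any other example has $\Lambda_i=0$, the three quantities are infinite. We always have $\sigma/\sqrt{2\pi}\le w\le\sigma\sqrt n$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C>0$ denote universal constants.

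Suppose that all $\lambda_s$ equal one fixed distribution. Theorem 1 of Katz-Samuels et al. (2021) then gives an estimator such that, with probability at least $1-\delta$,

$$\mathcal E(\hat\mu)\lesssim r(\Lambda).\tag{1}$$

**Problem. Estimation from Recycled Labels:** Given $\mathcal G$, $\delta$ and the record $(\lambda_s,I_s,y_s)_{s\le t}$ of an arbitrary sampler, output an estimate whose error is as small as possible in terms of $w(\Lambda)$ and $\sigma(\Lambda)$.

### 1.2 Main contributions

- We give an estimator with error $\min\{r^{2/3},\,n^{1/4}\sqrt{r\sigma}\}$, up to logarithmic factors, for every class and every sampler (Theorem 2). It needs no lower bound on the query probabilities and no advance knowledge of $r$.
- We prove a decomposition theorem for Boolean classes (Theorem 1). One prior, depending only on the class, supports chaining on every subset of the pool. Ignoring roughly a fraction $q$ of the pool, it pays roughly $q^{-1/2}$ times the width of that subset.
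- We prove a lower bound that matches Theorem 2 up to logarithmic factors, jointly in $w$, $\sigma$ and $n$ (Theorem 3).
- We show that the width term can fail on its own (Proposition 1). On our instance each fixed pair of classifiers can be compared to accuracy $\sigma$, and $w\asymp\sigma$. Yet the optimal uniform error is the union bound $\sigma\sqrt{\log|\mathcal G|}\asymp w^{2/3}$.

## 2 Chaining on a Data-Dependent Region

This section explains the approach. Complete proofs are in the appendices.

Fix a level $\tau>0$. We use each example only until its cumulative query probability reaches $\tau$. With $\Lambda_{s,i}=\sum_{s'\le s}\lambda_{s',i}$ and $0/0=0$, set

$$a^\tau_{s,i}=\frac{\min(\Lambda_{s,i},\tau)-\min(\Lambda_{s-1,i},\tau)}{\lambda_{s,i}}\in[0,1],\qquad \hat m_\tau=\frac1\tau\sum_s a^\tau_{s,I_s}\,y_s\,\mathbf e_{I_s}.\tag{2}$$

Let $\phi_\tau(i)=\min(\Lambda_i/\tau,1)$. The weights in (2) are predictable. Hence, for a fixed $v\in\{-1,0,1\}^n$, the statistic $\langle v,\hat m_\tau\rangle$ estimates $\sum_iv_i\phi_\tau(i)\mu_i$ with a martingale error of variance at most $\|v\|_1/\tau$.

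The difference $\phi_\tau-\phi_{2\tau}$ vanishes outside $A=\{i:\Lambda_i<2\tau\}$. Define the width of the class on a set $A$ by

$$\omega(A)=\mathbb E_\zeta\max_{h\in\mathcal G}\sum_{i\in A}h_i\zeta_i .$$

For our set, $\omega(A)\le\sqrt{2\tau}\,n\,w(\Lambda)$. If $A$ were fixed in advance, chaining on $A$ and summing over dyadic $\tau$ would recover (1) up to logarithmic factors. However, the data select $A$ from exponentially many candidates, and nets of $\mathcal G$ on different candidates need not be related.

### 2.1 One Prior for All Regions

A first attempt is to cover all candidates by one fixed set. Among the sets of width at most $\omega$, repeatedly choose one that contains more than $qn$ uncovered examples. The union of the chosen sets has width at most $\omega/q$, and it contains all but $qn$ examples of every candidate. This leads to an error of order $w/q+q$, whose minimum is of order $\sqrt w$. The factor $1/q$ cannot be improved for a single set, as is seen from the labelings that are constant on each of $1/(2q)$ equal blocks.

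Our main technical result improves this factor to $q^{-1/2}$.

**Theorem 1.** *Let $L=\log n$. For every $\mathcal G\subset\{0,1\}^n$ there is a probability distribution $P$ on $\{-1,0,1\}^n$ with the following property. For all $A\subset[n]$, $h\in\mathcal G$ and $q\in[1/n,1]$, there are $v_1,\dots,v_J\in\{-1,0,1\}^n$, with $J=\lceil\log_2n\rceil$, such that*

1. *$\sum_jv_j$ belongs to $\{0,1\}^n$ and agrees with $h$ on all but $CLqn$ elements of $A$;*
2. *for every $j$,*
$$\|v_j\|_1\log\frac1{P(v_j)}\le CL^3\Big(\frac{\omega(A)^2}{q}+n\Big).$$

The left side of item 2 is the squared cost of the link $v_j$ in a union bound weighted by $P$.

The proof rests on a dichotomy. Consider any collection of pairs $(A,h)$ in which the sets $A$ have small width. We show that it has a large subcollection such that, on a constant fraction of the pool, either the sets are nearly empty or the hypotheses nearly agree. Otherwise, given random examples with random labels, we could find a set containing most of the examples and a hypothesis fitting most of the labels. We make both choices by exponential weighting, and we choose the set without seeing the labels. These choices are stable, so the fit persists when the hypothesis is rounded to a small net on the set. But a small net cannot fit random labels.

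**Main Takeaway:** Theorem 1 replaces $w/q+q$ by $w/\sqrt q+q$, whose minimum is of order $w^{2/3}$.

## 3 An Estimator for Recycled Labels

Let $\mathcal T$ be the set of powers of two in $[1/(2n^2),2t]$. Let $P_0$ be the distribution on $\{-1,0,1\}^n$ that draws $\|v\|_1$ uniformly from $\{0,\dots,n\}$ and then draws $v$ uniformly given its norm.

> **Algorithm 1: Estimation from recycled labels.**
>
> **Input:** Class $\mathcal G$, confidence level $\delta$, record $(\lambda_s,I_s,y_s)_{s\le t}$.
>
> 1. Take $P$ from Theorem 1 and set $\kappa(v)=\log\dfrac{4|\mathcal T|}{\delta\,(P(v)+P_0(v))}$.
> 2. Compute $\hat m_\tau$ and $\phi_\tau$ for each $\tau\in\mathcal T$.
> 3. **Return** any $\hat\mu\in[-1,1]^n$ that satisfies, for all $\tau\in\mathcal T$ and $v\in\{-1,0,1\}^n$,
> $$\Big|\langle v,\hat m_\tau\rangle-\sum_iv_i\phi_\tau(i)\hat\mu_i\Big|\le\sqrt{\frac{2\|v\|_1\kappa(v)}\tau}+\frac{4\kappa(v)}{3\tau}.\tag{3}$$
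> If there is no such vector, return $0$.

**Theorem 2.** *Let $\delta\in[e^{1-n},1)$. For every class, every sampler and every $\mu$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$\mathcal E(\hat\mu)\le C\log^{7/2}(nt)\,\min\Big\{r(\Lambda)^{2/3},\ n^{1/4}\sqrt{r(\Lambda)\,\sigma(\Lambda)}\Big\}.$$

To compare with (1), let $\gamma=t\,w(\Lambda)^2$ and $\rho=t\,\sigma(\Lambda)^2$. Up to constants, $\gamma+\rho\log(e/\delta)$ is the design objective of fixed confidence ACED for $\mathcal G$, evaluated at $\Lambda/t$. With i.i.d. queries, accuracy $\epsilon$ is guaranteed once $t$ exceeds a constant times this objective divided by $\epsilon^2$. With arbitrary adaptive queries, the same holds with $\epsilon^3$ in place of $\epsilon^2$, up to logarithmic factors.

The bound in Theorem 2 can be evaluated from the record, and samplers are allowed to stop early. It therefore provides a valid stopping rule for any query strategy, including waterfilling.

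## 4 Lower Bounds

Both terms in Theorem 2 are necessary. The estimators in this section may know the sampler completely.

**Theorem 3.** *Let $0<\bar\sigma\le\bar w$ and $\Phi=\min\{\bar w^{2/3},\,n^{1/4}\sqrt{\bar w\bar\sigma}\}$. Suppose that $\Phi\ge C\bar w$. There are a class on $[n]$ and a sampler that always has $w(\Lambda)\le\bar w$ and $\sigma(\Lambda)\le\bar\sigma$, such that every estimator satisfies*

$$\sup_\mu\ \mathbb P\big(\mathcal E(\hat\mu)\ge c\,\Phi\big)\ge\frac1{768}.$$

Taking $\delta=10^{-3}$ in Theorem 2 shows that $\Phi$ is the minimax rate up to logarithmic factors. The condition $\Phi\ge C\bar w$ excludes only the range where Theorem 2 already matches (1) up to such factors.

One might attribute the whole loss to the difficulty of comparing two classifiers. The next result rules this out.

**Proposition 1.** *Let $D\ge256$ be an integer, let $t=D^3$, and let $n\ge t$. There are a class on $[n]$ and a sampler making $t$ queries such that:*

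1. *the realized design always has $w(\Lambda)\asymp\sigma(\Lambda)\asymp t^{-1/2}$;*
2. *for every $\mu$, each difference $\mathrm{err}(h)-\mathrm{err}(h')$ has an unbiased estimator, not depending on $\mu$, with standard deviation $O(t^{-1/2})$;*
3. *every estimator has, for some $\mu$ and with probability at least $1/384$,*
$$\mathcal E(\hat\mu)\gtrsim t^{-1/3}\asymp\sigma(\Lambda)\sqrt{\log|\mathcal G|}.$$

This sampler is a single waterfilling step. It queries uniformly, stops querying one subset at a data-dependent time, and spends the rest of its budget uniformly on the other examples.

## 5 Related Work and Discussion

**Gaussian Width and Experimental Design:** Katz-Samuels et al. (2020) introduced Gaussian width objectives for linear and combinatorial bandits. The closest work to ours is Katz-Samuels et al. (2021). From it we take the benchmark (1) and the idea of defining an estimator as a point in a polytope of chaining constraints. Bartl and Mendelson (2025) obtain Gaussian rates for uniform mean estimation with heavy tails. In these works the distribution of a sample is fixed before that sample is drawn.

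**Adaptively Collected Data:** Self-normalized confidence ellipsoids (Abbasi-Yadkori et al., 2011) hold for every sampler. With query counts in place of $\Lambda$, they give an error of order $\sigma\sqrt n$ up to logarithmic factors. The second term in Theorem 2 is the geometric mean of this quantity and (1). The first term has no polynomial dependence on $n$.

For general adaptive covariates, a loss of the square root of the dimension is unavoidable (Khamaru et al., 2021; Lattimore, 2023; see also Lin et al., 2023). Those constructions use covariates that are unavailable when each query concerns one example. Chandak et al. (2026) give Gaussian width bounds for offline-to-online linear bandits, and they observe that fixed-design confidence bounds fail for adaptive offline data.

Predictable weighting, as in (2), is a standard device (Hadad et al., 2021). Uniform guarantees over a class were proved by Zhan et al. (2021), Bibaut et al. (2021) and Jin et al. (2022). They depend on the propensities of individual rounds and on a complexity of the class fixed in advance. Theorem 2 depends only on the cumulative design, and it measures complexity at that design.

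**Covers and Containers:** Small metric entropy under each marginal in a family does not imply learnability when the marginal is unknown (Dudley et al., 1994). Dughmi and Pour (2026) study how closely a learner can compete with one that knows the marginal. Theorem 1 addresses a related obstruction, with $A$ as the unknown marginal.

The form of Lemma 2 is inspired by hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), although we use none of those theorems. Lemma 1 combines three known ideas: the exponential mechanism (McSherry and Talwar, 2007), the use of its stability to control data-dependent events (Dwork et al., 2015), and the passage from refuting random labels to predicting (Vadhan, 2017; Kothari and Livni, 2018). Our lower bounds combine sequential likelihood ratio tests (Wald, 1947) with the overlap calculation of sparse detection (Ingster and Suslina, 2003).

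**Limitations:** Algorithm 1 is not computationally efficient, and we have not optimized its logarithmic factors. The class $\mathcal G$ must be fixed before the recycled labels are drawn, so it cannot be a version space computed from them. The lower bounds use samplers built for the purpose, and they do not show that the particular updates of ACED incur this loss. A learner that can make further queries may restore (1) by drawing $t$ fresh ones from its normalized realized design.

## A Proof of Theorem 1

Fix $K\ge1$ and let

$$\mathcal P_K=\{(A,h):A\subset[n],\ \omega(A)^2\le K,\ h\in\mathcal G\}.$$

Sudakov's inequality (Vershynin, 2018, Chapter 7) states that $N$ vectors at pairwise Euclidean distance at least $a$ have Gaussian width at least $ca\sqrt{\log N}$. Applying it to a maximal packing gives a universal constant $c_0$ with the following property.

**(Net)** If $\omega(A)^2\le K$ and $s>0$, there is $\mathcal N_A\subset\mathcal G$ with $\log|\mathcal N_A|\le c_0K/s$ such that each $h\in\mathcal G$ differs from some $g(A,h)\in\mathcal N_A$ on at most $s$ elements of $A$.

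### A.1 The Dichotomy

Let $U\subset[n]$ be nonempty and let $p,q>0$. A *move* on $U$ is a set $S\subset U$ with $|S|\ge|U|/20$, which is either *discarded* or *labeled* by some $z\in\{0,1\}^S$.

- A discarding move *serves* $(A,h)$ if $|A\cap S|\le2q|S|$.
- A labeling move *serves* $(A,h)$ if $z$ and $h$ differ on at most $2p|S|$ elements of $S$.

**Lemma 1.** *Let $p,q\in(0,1]$, $s=pq|U|/8000$ and $f=\lfloor8c_0K/s\rfloor+1$. For every nonempty $\mathcal Q\subset\mathcal P_K$, some move on $U$ serves at least a fraction $\frac12(pq/400)^f$ of $\mathcal Q$.*

*Proof.* **Step 1: Two weighted distributions.** Let $\pi$ be uniform on $\mathcal Q$, and put $a=20/q$ and $b=20/p$. For $x\in U^k$ and $y\in\{0,1\}^k$, define distributions on $\mathcal Q$ by

$$\alpha_x(A,h)\propto a^{|\{j:\,x_j\in A\}|},\qquad\beta_{x,y}(A,h)\propto b^{|\{j:\,h_{x_j}=y_j\}|}.$$

Appending one term to the sequences multiplies each probability under $\alpha$ by at most $a$, and each probability under $\beta$ by at most $b$. In particular, $\alpha_x\le a^k\pi$ and $\beta_{x,y}\le b^k\pi$.

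For sequences of length $f-1$, define

$$S_1(x)=\{i\in U:\alpha_x(i\in A)\le q\},$$

$$S_2(x,y)=\Big\{i\in U:\min_{u\in\{0,1\}}\beta_{x,y}(h_i=u)\le p\Big\}.$$

**Step 2: If either set is large, there is a good move.** Suppose that $|S_1(x)|\ge|U|/20$ for some $x$. By Markov's inequality, discarding $S_1(x)$ serves a set of pairs of $\alpha_x$-probability at least $1/2$. This set has $\pi$-probability at least $a^{-f}/2$.

Suppose instead that $|S_2(x,y)|\ge|U|/20$ for some $x,y$. Label each element of $S_2(x,y)$ by its more likely value under $\beta_{x,y}$. By the same argument, this move serves a fraction at least $b^{-f}/2$ of $\mathcal Q$.

In either case the lemma holds. We now assume that both sets always have fewer than $|U|/20$ elements, and we derive a contradiction.

**Step 3: Otherwise a net fits random labels.** Draw $X\in U^f$ and $Y\in\{0,1\}^f$ uniformly and independently. Given $(X,Y)$, draw one pair from $\alpha_X$ and an independent pair from $\beta_{X,Y}$. Let $A$ be the set in the first pair and $h$ the hypothesis in the second. Let $g=g(A,h)$ be as in (Net). Write $X^-,Y^-$ for the sequences without their last terms.

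If $X_f\notin S_1(X^-)$, then $\theta:=\alpha_{X^-}(X_f\in A)>q$, and

$$\alpha_X(X_f\notin A)=\frac{1-\theta}{1-\theta+a\theta}\le\frac1{aq}=\frac1{20}.$$

Since $X_f$ is uniform and independent of $X^-$, we get $\mathbb P(X_f\notin A)\le2/20$. The same calculation with $S_2$ and $b$ gives $\mathbb P(h_{X_f}\ne Y_f)\le2/20$.

Let $R(A,h)=\{i\in A:g(A,h)_i\ne h_i\}$, a set with at most $s$ elements. Writing $\alpha(A)$ and $\beta(h)$ for marginal probabilities, we have

$$\begin{aligned}\mathbb P\big(X_f\in R(A,h)\big)&=\mathbb E\sum_{A,h}\alpha_X(A)\,\beta_{X,Y}(h)\,\mathbf 1\{X_f\in R(A,h)\}\\&\le ab\;\mathbb E\sum_{A,h}\alpha_{X^-}(A)\,\beta_{X^-,Y^-}(h)\,\mathbf 1\{X_f\in R(A,h)\}\\&\le\frac{ab\,s}{|U|}=\frac1{20}.\end{aligned}$$

Outside these three events, $g_{X_f}=Y_f$. The construction is symmetric in the $f$ positions, so

$$\mathbb E\,\frac1f\sum_{j=1}^f\mathbf 1\{g_{X_j}=Y_j\}\ge\frac34.\tag{4}$$

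**Step 4: A small net cannot fit random labels.** The distribution $\alpha_X$ does not depend on $Y$. Hence $Y$ remains uniform given $(X,A)$. For each fixed element of $\mathcal N_A$, the fraction of labels that it fits is then an average of $f$ independent fair bits. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\Big[\max_{g'\in\mathcal N_A}\frac1f\sum_j\mathbf 1\{g'_{X_j}=Y_j\}\ \Big|\ X,A\Big]\le\frac12+\sqrt{\frac{c_0K/s}{2f}}<\frac34 .$$

This contradicts (4). ∎

### A.2 Containers

**Lemma 2.** *Let $q\in[1/n,1]$ and $m\in[1/2,n]$. There is $\mathcal F\subset\{0,1,*\}^n$ with*

$$\log|\mathcal F|\lesssim\frac{L^3K}{qm}+L^2$$

*such that every $(A,h)\in\mathcal P_K$ has some $z\in\mathcal F$ satisfying*

$$|\{i\in A:z_i=*\}|\le2qn,\qquad|\{i\in[n]:z_i\ne*,\ z_i\ne h_i\}|\le m.$$

The second count is over the whole pool. This is what will keep the links of the chain short.

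*Proof.* Let $T=\lceil20L\rceil+1$. For each nonempty $U\subset[n]$, set $p=m/(2T|U|)$. We construct a list of moves on $U$ such that every pair in $\mathcal P_K$ is served by some move on the list.

If $p\ge1/2$, the single move that labels all of $U$ by zero suffices. Otherwise, apply Lemma 1 repeatedly to the pairs not yet served. Since $|\mathcal P_K|\le4^n$, this ends after $O(n(400/pq)^f)$ moves. Here $f\lesssim LK/(qm)+1$ and $\log(400/pq)\lesssim L$. Thus the logarithm of the length of each list is $O(L^2K/(qm)+L)$.

Given $(A,h)$, start with $U=[n]$ and choose a listed move that serves the pair. On its set $S$, write $*$ if the move discards, and write its labels otherwise. Replace $U$ by $U\setminus S$ and repeat until $U$ is empty. This takes at most $T$ steps, because $(19/20)^Tn<1$.

The sets $S$ are disjoint, so at most $2qn$ elements of $A$ receive $*$. Each labeling move makes at most $2p|U|=m/T$ errors, so there are at most $m$ errors in total. Let $\mathcal F$ be the set of all strings produced in this way. Each is determined by at most $T$ choices from the lists, which gives the bound on $|\mathcal F|$. ∎

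### A.3 Completing the Proof

**Step 1: Define the links.** Fix $K\in[n^2]$ and $q\in\{1/n,2/n,\dots,1\}$. For $j\in[J]$, let $\mathcal F_j$ be given by Lemma 2 with $m_j=n2^{-j}$. For each $(A,h)\in\mathcal P_K$, choose corresponding strings $z^j\in\mathcal F_j$.

Let $Z_j$ be the set of examples where at least one of $z^1,\dots,z^j$ equals $*$. Put $b^0=0$. Let $b^j$ equal $z^j$ outside $Z_j$ and equal $b^{j-1}$ on $Z_j$. Define $v_j=b^j-b^{j-1}$.

The vector $v_j$ vanishes on $Z_j$. For $j\ge2$, it equals $z^j-z^{j-1}$ outside $Z_j$, so $\|v_j\|_1\le m_j+m_{j-1}=3m_j$. Also $\|v_1\|_1\le n\le3m_1$.

The sum $\sum_jv_j=b^J$ belongs to $\{0,1\}^n$. It differs from $h$ on at most $2qnJ+m_J\lesssim Lqn$ elements of $A$. This is item 1.

**Step 2: Define the prior.** Let $\mathcal V_{K,q,j}$ be the set of all vectors $v_j$ obtained in Step 1. Since $v_j$ is determined by $z^1,\dots,z^j$,

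$$\log|\mathcal V_{K,q,j}|\le\sum_{i\le j}\log|\mathcal F_i|\lesssim\frac{L^3K}{qm_j}+L^3.$$

Let $P$ choose $(K,q,j)$ uniformly from its $n^3J$ values and then choose a uniform element of $\mathcal V_{K,q,j}$. Then

$$\|v_j\|_1\log\frac1{P(v_j)}\lesssim L^3\Big(\frac Kq+n\Big).$$

Given arbitrary $A$, $h$ and $q$, round $q$ up to a multiple of $1/n$, which at most doubles it. Take $K=\max\{1,\lceil\omega(A)^2\rceil\}\le n^2$. Then $K/q\le\omega(A)^2/q+n$, which gives item 2. ∎

## B Proof of Theorem 2

Write $\ell=\log(nt)$, $u=\log(e/\delta)\in[1,n]$ and $\Delta=\hat\mu-\mu$. We have $|\mathcal T|\lesssim\ell$ and $P_0(v)\ge(n+1)^{-1}(2n)^{-\|v\|_1}$. Therefore

$$\kappa(v)\lesssim u+\ell+\min\Big\{\log\frac1{P(v)},\ \ell\|v\|_1\Big\}.\tag{5}$$

For powers of two $\tau>2t$, we redefine $\phi_\tau=0$.

**Step 1: Concentration.** We use Freedman's inequality (Freedman, 1975). Suppose that martingale differences are bounded in absolute value by $b$, and that their conditional variances sum to at most $V$. Then their sum has absolute value at most $\sqrt{2Vx}+2bx/3$ with probability at least $1-2e^{-x}$.

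Fix $v$ and $\tau\in\mathcal T$. Since $\sum_s\lambda_{s,i}a^\tau_{s,i}=\min(\Lambda_i,\tau)$,

$$\langle v,\hat m_\tau\rangle-\sum_iv_i\phi_\tau(i)\mu_i=\frac1\tau\sum_s\Big(a^\tau_{s,I_s}v_{I_s}y_s-\sum_i\lambda_{s,i}a^\tau_{s,i}v_i\mu_i\Big).$$

This is a sum of martingale differences bounded by $2/\tau$. Their conditional variances sum to at most

$$\frac1{\tau^2}\sum_i|v_i|\min(\Lambda_i,\tau)\le\frac{\|v\|_1}\tau.$$

Apply Freedman's inequality with $x=\kappa(v)$. Since $\sum_{\tau,v}2e^{-\kappa(v)}=\delta$, the vector $\mu$ satisfies all the constraints (3) with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

Both $\mu$ and $\hat\mu$ satisfy (3), and $\|\Delta\|_\infty\le2$. It follows that, for every $v$ and every power of two $\tau\ge1/(2n^2)$,

$$\Big|\sum_iv_i\phi_\tau(i)\Delta_i\Big|\le\min\Big\{2\|v\|_1,\ 6\sqrt{\|v\|_1\kappa(v)/\tau}\Big\}.\tag{6}$$

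Indeed, the second bound follows from (3) when $\kappa(v)/\tau\le\|v\|_1$, and from the first bound otherwise.

**Step 2: Splitting into levels.** Abbreviate $w,\sigma,r$ for their values at $\Lambda$. We have $\sigma\sqrt u\le r\le2\sigma\sqrt n$. If $r>1$, the theorem follows from $\mathcal E(\hat\mu)\le2$. Assume $r\le1$, and set

$$q=\max\Big\{r^{2/3},\ \frac r{2\sigma\sqrt n}\Big\}\in[1/n,1],\qquad E=\frac{nr}{\sqrt q}.$$

It suffices to prove $n\,\mathcal E(\hat\mu)\lesssim\ell^{7/2}E$. We will use

$$u\le2qn,\qquad\min\{qn,\ n\sigma\sqrt{qn}\}\le E.\tag{7}$$

The first inequality holds because $2qn\ge\sqrt{un}\ge u$. For the second, $qn=E$ if $q=r^{2/3}$, and $n\sigma\sqrt{qn}=E/2$ otherwise.

Let $\tau_0$ be the smallest power of two that is at least $q/(n\sigma^2)$. Since $\sigma\le1$, we have $\tau_0\ge1/n^2$. With $\psi_\tau=\phi_\tau-\phi_{2\tau}$,

$$1=(1-\phi_{\tau_0})+\sum_{\tau\in\mathcal T,\ \tau\ge\tau_0}\psi_\tau.\tag{8}$$

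Fix $h,h'\in\mathcal G$. We bound the contribution of each term of (8) to $\langle h-h',\Delta\rangle$.

**Step 3: Rarely queried examples.** The first term contributes at most $\sum_{i\in B}|\Delta_i|$, where

$$B=\{i:h_i\ne h'_i,\ \Lambda_i<\tau_0\}.$$

Since $\sum_{i\in B}1/\Lambda_i\le n^2\sigma^2$, we have $|B|\le\tau_0n^2\sigma^2\le2qn$. Thus the contribution is at most $4qn$.

For a second bound, note that every $i\in B$ has $1/n^2\le\Lambda_i\le t$. The sets $B_\tau=\{i\in B:\tau\le\Lambda_i<2\tau\}$, for $\tau\in\mathcal T$, therefore partition $B$. They satisfy $|B_\tau|/\tau\le2n^2\sigma^2$, and $\phi_\tau=1$ on $B_\tau$.

Apply (6) to the vector of signs of $\Delta$ on $B_\tau$. By (5) and (7), this vector has $\kappa\lesssim\ell qn$. Hence $\sum_{i\in B_\tau}|\Delta_i|\lesssim n\sigma\sqrt{\ell qn}$. Sum over $\tau$, take the better of the two bounds, and use (7). The first term contributes $O(\ell^{3/2}E)$.

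**Step 4: The remaining levels.** Fix $\tau\in\mathcal T$ with $\tau\ge\tau_0$, and let $A=\{i:\Lambda_i<2\tau\}$. The function $\psi_\tau$ vanishes outside $A$.

The Sudakov–Fernique inequality (Vershynin, 2018, Chapter 7) states that increasing the variances of all increments of a centered Gaussian process cannot decrease its expected maximum. It gives $\omega(A)^2\le2\tau n^2w^2$. Also, $\tau\ge\tau_0$ gives $n\le\tau n^2\sigma^2/q$.

Apply Theorem 1 to $(A,h,q)$. By (5), each link satisfies

$$\frac{\|v_j\|_1\kappa(v_j)}\tau\lesssim\frac{\ell^3}\tau\Big(\frac{\omega(A)^2}q+nu\Big)\lesssim\frac{\ell^3n^2(w^2+\sigma^2u)}q\le\ell^3E^2 .$$

Using (6) at $\tau$ and $2\tau$, we obtain

$$\Big|\sum_iv_{j,i}\psi_\tau(i)\Delta_i\Big|\lesssim\ell^{3/2}E.$$

Let $v_0$ equal $h-\sum_{j\ge1}v_j$ on $A$ and zero elsewhere. Then $v_0\in\{-1,0,1\}^n$ and $\|v_0\|_1\lesssim\ell qn$, so $\kappa(v_0)\lesssim\ell^2qn$. By (6), (7) and $\tau\ge q/(n\sigma^2)$,

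$$\Big|\sum_iv_{0,i}\psi_\tau(i)\Delta_i\Big|\lesssim\min\Big\{\ell qn,\ \frac{\ell^{3/2}qn}{\sqrt\tau}\Big\}\le\ell^{3/2}E.$$

Summing over $j=0,\dots,J$ gives $|\sum_ih_i\psi_\tau(i)\Delta_i|\lesssim\ell^{5/2}E$. The same bound holds for $h'$. There are $O(\ell)$ levels, so together with Step 3 we get $|\langle h-h',\Delta\rangle|\lesssim\ell^{7/2}E$. ∎

## C Proofs of the Lower Bounds

Both results use the following sampler on a pool of size $m$.

**Lemma 3.** *Let $m,k,N$ be positive integers, let $\beta\in(0,1/2]$, and put $D=\beta^2kN/m$. Suppose that $256\le D\le k$ and $Dk\le m/2$. There are $k$-subsets $B_1,\dots,B_M$ of $[m]$ with $\log M\asymp D$ and*

$$|B_j\cap B_{j'}|\le 2k^2/m+D\qquad(j\ne j')$$

*for which the following holds. There is a rule that queries uniformly, stops at a time $T\in[N/8,N]$, and selects an index $\hat\jmath$. If all later queries avoid $B_{\hat\jmath}$, then every test between*

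- *$\mu=0$, and*
- *$\mu=\beta\mathbf 1_{B_j}$ with $j$ uniform in $[M]$*

*errs with probability at least $1/384$ when the two cases are equally likely.*

*Proof.* **Step 1: Choose the sets.** Let $H=e^{D/4}$, $M=\lfloor H/24\rfloor$ and $\theta=D/k\le1$. Draw the sets independently and uniformly, and write $X_{jj'}=|B_j\cap B_{j'}|$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus, for $j\ne j'$ and $x\in[0,1]$,

$$\mathbb E\,e^{xX_{jj'}}\le\exp(2xk^2/m).$$

Taking $x=\theta$ and applying Markov's inequality, with probability at least $1/2$ we have

$$\frac1M\sum_{j\ne j'}e^{\theta X_{jj'}}\le6M.\tag{9}$$

Taking $x=1$, the overlap bound fails with probability at most $M^2e^{-D}<1/2$. Fix sets with both properties.

**Step 2: Define the rule.** Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the record under $0$ and $\beta\mathbf 1_{B_j}$. Their likelihood ratio after $s$ queries is

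$$Z_j(s)=\prod_{s'\le s}\big(1+\beta y_{s'}\mathbf 1\{I_{s'}\in B_j\}\big).$$

Let $T$ be the first $s\in[N/8,N]$ with $\max_jZ_j(s)\ge H$, and let $T=N$ if there is none. Let $\hat\jmath$ be the smallest maximizer of $Z_j(T)$. Define the disjoint events

$$F_j=\{\hat\jmath=j,\ Z_j(T)\le2H\}.$$

**Step 3: The rule often selects the planted set.** For this step, imagine that uniform sampling continues until time $N$. Each query multiplies $Z_j$ by at most $3/2$. Hence $F_j$ occurs unless one of the following happens:

- (a) $Z_j$ reaches $H$ by time $N/8$;
- (b) $Z_j(N)<H$;
- (c) some $Z_{j'}$ with $j'\ne j$ reaches $H$ by time $N$.

Under $\mathbb P_j$, each $Z_{j'}$, including $Z_j$, is a nonnegative submartingale with mean $(1+\beta^2X_{jj'}/m)^s$ at time $s$. By Doob's maximal inequality, (a) has probability at most $e^{D/8}/H=e^{-D/8}$. By the same inequality and (9), the probability of (c), averaged over $j$, is at most $6M/H\le1/4$.

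By Pinsker's inequality, $\log Z_j(N)$ has mean at least $D/2$ under $\mathbb P_j$. Its variance is at most $2D$, since $\log^2(1\pm\beta)\le2\beta^2$. By Chebyshev's inequality, (b) has probability at most $32/D\le1/8$. Therefore

$$\frac1M\sum_j\mathbb P_j(F_j)\ge\frac12.$$

**Step 4: Change of measure.** On $F_j$, no query after time $T$ falls in $B_j$. The likelihood ratio of the entire record is then $Z_j(T)\le2H$. Let $\chi\in\{0,1\}$ be a possibly randomized test, and let $\bar{\mathbb P}=\frac1M\sum_j\mathbb P_j$. Since $M\ge H/48$,

$$\mathbb P_0(\chi=1)\ge\frac1{2H}\sum_j\mathbb P_j(F_j,\ \chi=1)\ge\frac1{96}\Big(\frac12-\bar{\mathbb P}(\chi=0)\Big).$$

Thus $\mathbb P_0(\chi=1)+\bar{\mathbb P}(\chi=0)\ge1/192$. ∎

### C.1 Proof of Theorem 3

**Step 1: The class and the parameters.** For $C\ge1$, the hypotheses imply $1\le\bar w^2/\bar\sigma^2\le n$. Set

$$d=\lfloor\bar w^2/\bar\sigma^2\rfloor,\qquad m=\lfloor n/d\rfloor,\qquad V=n^2\bar\sigma^2/d.$$

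Take $d$ disjoint blocks of $m$ examples. Let $\mathcal G$ consist of the labelings that are constant on each block and zero outside the blocks. Define

$$D=\tfrac12\min\{\sqrt m,\ (m^2/V)^{1/3}\},\qquad k=\Big\lfloor\frac m{2D}\Big\rfloor,\qquad N=\Big\lceil\frac{16mk}V\Big\rceil,\qquad\beta^2=\frac{Dm}{kN}.$$

Since $m\asymp n\bar\sigma^2/\bar w^2$ and $m^2/V\asymp\bar w^{-2}$, we have $D\asymp(\Phi/\bar w)^2$. So $D\ge256$ when $C$ is large. Moreover $Dk\le m/2$, $k\ge m/(4D)\ge D$, and

$$\beta^2\le\frac{DV}{16k^2}\le\frac{D^3V}{m^2}\le\frac18.$$

Hence Lemma 3 applies. Also $16mk/V\ge32D^2\ge1$, so $N\le32mk/V$ and $\beta k\ge\sqrt{DV/32}$.

**Step 2: The sampler.** Treat the blocks one after another. In each block, run the rule of Lemma 3. Then query uniformly from the part of the block outside $B_{\hat\jmath}$, until the block has received $N+\lceil2m^2/V\rceil$ queries.

On $B_{\hat\jmath}$ we have $\Lambda_i\ge N/(8m)\ge2k/V$. On the rest of the block we have $\Lambda_i\ge2m/V$. So $\sum_i1/\Lambda_i\le V$ in every block, and

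$$\sigma(\Lambda)\le\frac{\sqrt{dV}}n=\bar\sigma,\qquad w(\Lambda)\le\frac{d\sqrt V}n=\bar\sigma\sqrt d\le\bar w.$$

**Step 3: The error.** Draw $\mu$ independently on each block from the prior of Lemma 3, and set it to zero elsewhere. The sum of $\mu$ on each block is $0$ or $\beta k$. For our class, $n\,\mathcal E(\hat\mu)$ is the sum over blocks of the absolute errors in these block sums.

Comparing an estimated block sum with $\beta k/2$ is a test in the sense of Lemma 3, because the other blocks supply only independent randomness. The expected fraction of blocks with error at least $\beta k/2$ is therefore at least $1/384$. This fraction is at most $1$, so it is at least $1/768$ with probability at least $1/768$. On that event,

$$\mathcal E(\hat\mu)\gtrsim\frac{d\beta k}n\gtrsim\bar\sigma\sqrt{dD}\asymp\Phi.\qquad∎$$

### C.2 Proof of Proposition 1

**Step 1: The class and the sampler.** Apply Lemma 3 with $m=n$, $k=\lfloor n/(2D)\rfloor$, $N=16D^2$ and $\beta^2=n/(16Dk)\in[1/8,1/4]$. Let

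$$\mathcal G=\{0,\mathbf 1_{B_1},\dots,\mathbf 1_{B_M}\},$$

so that $\log|\mathcal G|\asymp D$. After time $T$, query uniformly outside $B_{\hat\jmath}$ until time $t$. Then $2D^2/n\le\Lambda_i\le16D^2/n$ on $B_{\hat\jmath}$, and $\Lambda_i\ge D^3/n$ elsewhere.

**Step 2: The realized variance and width.** Two hypotheses differ on at most $2k$ examples. The hypotheses $0$ and $\mathbf 1_{B_{\hat\jmath}}$ differ on all of $B_{\hat\jmath}$. Hence $\sigma(\Lambda)^2\asymp k/(nD^2)\asymp D^{-3}$.

Since $n\ge D^3$, distinct sets overlap in at most $2n/D^2$ examples. For $j\ne\hat\jmath$ this gives

$$\sum_{i\in B_j}\frac1{\Lambda_i}\le\frac{2n}{D^2}\cdot\frac n{2D^2}+\frac n{2D}\cdot\frac n{D^3}\le\frac{2n^2}{D^4}.$$

Treat $\mathbf 1_{B_{\hat\jmath}}$ separately, and apply the Gaussian maximal inequality to the other hypotheses. We obtain

$$w(\Lambda)\lesssim\sigma(\Lambda)+\frac{\sqrt{\log M}}{D^2}\lesssim D^{-3/2}.$$

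Since $w\gtrsim\sigma$ always holds, item 1 follows.

**Step 3: Pairwise and uniform estimation.** The first $2D^2$ queries are i.i.d. uniform. The average of $(h'_{I_s}-h_{I_s})y_s$ over these queries is unbiased for $\mathrm{err}(h)-\mathrm{err}(h')$. Its variance is at most $(2k/n)/(2D^2)\le D^{-3}$. This is item 2.

Given any estimator, declare that $\mu\ne0$ when $\max_j\langle\mathbf 1_{B_j},\hat\mu\rangle\ge\beta k/2$. Under the prior of Lemma 3, this test is correct whenever $\mathcal E(\hat\mu)<\beta k/(2n)$. Since $\beta k/(2n)\asymp1/D=t^{-1/3}$, Lemma 3 gives item 3. ∎
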